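# Data Poisoning Forces Nearly Quadratic Communication in Distributed PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

When $n$ agents each hold a noisy copy of a $d\times d$ matrix, the power method finds its leading eigenvector with $\tilde O(d)$ bits per agent. It is guaranteed to withstand adversarial errors only below the overlap of its iterate with the target, which is about $d^{-1/2}$ at a random start. We show that every communication-efficient algorithm is fragile at this stage. Suppose that a small constant fraction of the agents alter their data once and then follow the protocol faithfully. For every $\delta>0$ and $d^\delta\le n\le d$, near the optimal signal level, an interactive protocol using $d^{2-\delta}$ bits per agent returns a vector almost orthogonal to the target. Sending the whole matrices solves the problem, so the exponent is optimal. Without the poisoning, or with a warm start, $\tilde O(d)$ bits suffice. The proof shows that the posterior left by any such protocol is a mixture of nearly Gaussian laws, whose covariances are controlled by a power iteration with matrix-valued momentum.

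## 1. Introduction

**Table 1.** Bits per agent needed to estimate the leading eigenvector in the model of Section 2, with $d^\delta\le n\le d$ and $C\le n\Delta^2\le d^c$.

| Corrupted agents | Warm start | Bits per agent | Reference |
|---|---|---|---|
| none | no | $O(d\log^2 d)$ | Proposition 2.2 |
| constant fraction | yes | $O(d\log^2 d)$ | Proposition 2.2 |
| constant fraction | no | $O(d^2\log d)$ | Proposition 2.2 |
| constant fraction | no | **more than $d^{2-\delta}$, for every protocol** | **Theorem 2.1** |

Distributed Principal Component Analysis (PCA) is cheap because the agents need not exchange their matrices. They apply them to a common vector, average the results, and repeat. The Noisy Power Method (Hardt & Price, 2014) describes how inexact this average may be.

Aguié, Even & Massoulié (2026) proved that momentum accelerates the method at no cost in noise tolerance. For a positive semidefinite matrix with leading eigenpair $(\lambda_1,u)$ and eigengap $\Delta$, tuned momentum reaches accuracy $\varepsilon\le\tan\angle(u,x_0)$ in $O(\sqrt{\lambda_1/\Delta}\,\log(2\tan\angle(u,x_0)/\varepsilon))$ steps, provided that the errors satisfy

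$$\|\xi_t\|\le c\,\Delta\,\min\{\varepsilon,\ \cos\angle(u,x_0)\}.\tag{1}$$

The first term in (1) is the usual price of perturbing an eigenvector. The second is about $d^{-1/2}$ at a random start. Aguié et al. show that their iteration needs a condition of this kind, because a larger error can cancel the eigengap. Their tightness result concerns that iteration, and leaves open whether another algorithm could avoid the difficulty.

The question matters when some agents are corrupted, since the errors are then really chosen by an adversary. Robust averaging can make them much smaller than $\Delta$ while leaving them far above $\Delta/\sqrt d$. One might hope to close this gap with larger blocks, sketches, local spectral computations or audits of the agents. We prove that, near the optimal signal level, no protocol does substantially better than collecting all the data.

### 1.1 Related Work

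**PCA with corrupted agents.** Singh & Vaswani (2023) analyze a power method with geometric-median averaging. Their guarantee needs local matrices within $O(\Delta/\sqrt d)$ of the target. They, and Charisopoulos & Damle (2022), also aggregate local eigenspaces. This is communication-efficient, but single agents or small groups must be able to find the eigenvector alone. In convex problems, corrupted agents can be treated as a source of inexact gradients (Gaucher et al., 2026). Yin et al. (2019) identified the related danger of being held at a saddle point.

**Communication lower bounds.** The bounds of Boutsidis et al. (2016) for PCA and of Alistarh & Korhonen (2021) for optimization are nearly linear in $d$. Cheu et al. (2021) and Acharya et al. (2021) show that restricting messages strengthens manipulation attacks on non-interactive protocols. Dagan & Shamir (2018) prove quadratic bounds for finding a correlated pair of coordinates. The closest work is that of Dudeja & Hsu (2024) on tensor PCA, where each machine holds noisy copies of the whole tensor. Our instance is also a spiked tensor, but each agent holds one slice. It becomes easy if the factor indexed by the agents is revealed, and that factor has only $n$ bits.

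**Techniques.** We use the rectangle method (Razborov, 1992; Chakrabarti & Regev, 2012). Our decomposition of rectangles is in the spirit of Austin (2019) and Eldan (2020). The Gaussian approximation is an expectation-consistent one (Opper & Winther, 2005), built on the operator-valued $R$-transform (Voiculescu, 1995). We control it with self-avoiding walks (Massoulié, 2014) and the Bethe Hessian (Saade et al., 2014), and we evaluate it by Taylor interpolation (Barvinok, 2016).

### 1.2 Our Contributions

**(i)** We prove a lower bound of $nd^{2-\delta}$ bits for PCA with corrupted agents. It allows any number of rounds and any local computation. It holds with as few as $d^\delta$ agents, and against an adversary that never sees a message. To our knowledge, no superlinear bound has been published for this problem.

**(ii)** We show that the exponent is optimal, and that the cost becomes nearly linear if a warm start is supplied.

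**(iii)** We deduce that decentralized algorithms exchanging vectors need $d^{1-\delta}$ rounds on every network. We also obtain a memory bound for streaming tensor PCA.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\|M\|_{\rm av}:=\|M\|_F/\sqrt d$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. The densities of $N(0,I)$ and $N(0,\Sigma)$ on $\mathbb R^d$ are $\phi$ and $\phi_\Sigma$. Angles are taken between lines.

Let $\gamma$ be the centered Gaussian law with covariance $(2/d)\,\mathrm{Id}$ on the space of real symmetric traceless $d\times d$ matrices. This is the Gaussian orthogonal ensemble with its trace removed, and its samples have norm close to $2$. Asymptotic notation refers to $d\to\infty$.

## 2. Distributed PCA with Corrupted Agents

Let $u\sim N(0,I/d)$ and $U:=uu^\top-\|u\|^2I/d$. The target matrix is $A:=\Delta(I+U)$, with $0<\Delta\le1$. Its leading eigenvector is parallel to $u$, and its eigengap is $\Delta\|u\|^2\approx\Delta$. An honest agent holds

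$$A_i=A+N_i,\qquad N_1,\dots,N_n\sim\gamma\ \text{ independently}.$$

The average of the noise matrices has norm about $2/\sqrt n$. The natural signal-to-noise ratio is therefore $n\Delta^2$.

**Protocols.** The agents write bits on a common blackboard. The next speaker is determined by the board and by public random coins. The speaker's bit is any function of the board, its matrix, and public or private coins. The output $\hat u$ is determined by the final board and the coins. The cost is the maximal number of bits written.

**The attack.** Fix $\alpha\in(0,1/2)$. Each agent is poisoned independently with probability $\alpha/2$, so at most $\alpha n$ agents are poisoned with high probability. A poisoned agent subtracts $(2\Delta/\alpha)U$ from its matrix and then runs the protocol faithfully. Thus

$$A_i=\Delta I+\Delta\, b_iU+N_i,\qquad b_i\in\{1,\ 1-2/\alpha\},\qquad \mathbb E b_i=0.\tag{2}$$

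### 2.1 Main Result

**Theorem 2.1.** *For all $\alpha\in(0,1/2)$ and $\delta\in(0,1)$ there is $c>0$ with the following property. Let $d^\delta\le n\le d$ and $n\Delta^2\le d^{c}$. On the input (2), every protocol of cost at most $nd^{2-\delta}$ satisfies*

$$\cos^2\angle(u,\hat u)\le d^{-0.99}$$

*with probability $1-o(1)$. Moreover, the law of its transcript is within $o(1)$ in total variation of the law obtained with $U=0$. Both $o(1)$ terms are uniform over $n$, $\Delta$ and the protocol.*

**Strength of the adversary.** The attack does not depend on the protocol. It needs no coordination beyond knowledge of $u$. It changes a local matrix by $O(\Delta)$, which is negligible next to the noise. The theorem applies all the more to Byzantine agents, who may send arbitrary messages.

**Amount of data.** The theorem allows polynomially more agents than are statistically necessary. When $n\Delta^2=d^c$, robust averaging computes every product $Ax$, $\|x\|=1$, with error $O(d^{-c/2}\Delta)$ (Appendix C). Even this accuracy does not help.

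**The trace.** Removing the trace is a convenience. Suppose that $n\Delta^2=O(1)$, and replace $U$ and $\gamma$ by $uu^\top$ and the usual Gaussian orthogonal ensemble. Agent $i$ then observes one more number, $\Delta b_i\|u\|^2+N(0,2)$. This experiment is contiguous to the one in which these numbers are pure noise, that is, private coins. The bound on $\cos\angle(u,\hat u)$ therefore still holds.

**Proof sketch.** A transcript confines each agent's matrix to a set. We show that a typical product of such sets is almost as likely with the signal as without it, and that it leaves $u$ delocalized. Appendix B carries this out in four steps.

First, we split each set into pieces that satisfy a Poincaré inequality. This increases the information cost by at most a constant factor. On such a piece, the agent's likelihood is nearly Gaussian in $u$.

Second, let $\bar W_i$ be the mean of the piece of agent $i$, and let $\beta_i=b_i/\sqrt n$. At signal level $z$, the posterior precision of $\sqrt d\,u$ is close to

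$$\Lambda(z)=I-zY_1+z^2D,\qquad Y_1=\sum_i\beta_i\bar W_i,\qquad D=\sum_i\beta_i^2\bar W_i^2 .$$

The Taylor coefficients of $\Lambda(z)^{-1}$ obey $Y_{k+1}=Y_1Y_k-DY_{k-1}$. This is the accelerated power iteration with a matrix as its momentum. Because the $b_i$ are centered, the iteration dies out after a bounded number of steps. Hence $\Lambda(z)$ is invertible on a large complex disc.

Third, the logarithm of the posterior's normalizing constant has an approximation that is analytic on this disc. Boundedly many Taylor coefficients then determine it up to $o(1)$.

Finally, these coefficients are small, because the pieces retain almost all the variance of the data.

### 2.2 Tightness of the Lower Bound

The next result follows from known tools and is proved in Appendix C.

**Proposition 2.2.** *Let $n\le d$ and $n\Delta^2\ge C$, where $C$ depends only on $\alpha$. In each case below, some protocol achieves $\sin\angle(u,\hat u)=O(1/(\Delta\sqrt n))$ with probability $1-o(1)$.*

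1. *No agent is corrupted. The cost is $O(nd\log^2d)$.*
2. *At most $\alpha n$ agents are Byzantine, and a vector $x_0$ with $\cos\angle(u,x_0)\ge1/2$ is given. The cost is $O(nd\log^2d)$.*
3. *At most $\alpha n$ agents are Byzantine. The cost is $O(nd^2\log d)$.*

Corruption thus leaves the attainable accuracy unchanged up to a constant. The whole cost in Theorem 2.1 lies in finding a starting point that satisfies (1).

## 3. Applications to Decentralized and Streaming PCA

On clean data, the Accelerated Decentralized Power Method of Aguié et al. (2026, Theorem 3.3) solves our problem in $O(\gamma_{\bf W}^{-1/2}\log^2d)$ gossip rounds, where $\gamma_{\bf W}$ is the spectral gap of the gossip matrix. Each agent sends one vector per round. No robust variant can come close to this.

**Corollary 3.1.** *In the setting of Theorem 2.1, with a smaller $c$, consider a synchronous algorithm on any network, in which each agent sends $B$ bits per round. After $d^{2-\delta}/B$ rounds, the estimate of any given agent satisfies $\cos\angle(u,\hat u)=o(1)$ with probability $1-o(1)$.*

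*Proof.* Write all messages on the board. Append the agent's estimate, rounded to $O(d\log d)$ bits, and apply Theorem 2.1 with $\delta/2$. ∎

The proof of the theorem uses only that the $b_i$ are i.i.d., bounded and centered. Uniform signs give a tensor PCA problem of format $n\times d\times d$.

**Corollary 3.2.** *In the same setting, with any such law for the $b_i$, suppose that an algorithm makes $P$ passes over $A_1,\dots,A_n$ and keeps $m$ bits of memory between slices. If $Pm\le d^{2-\delta}$, then $\cos\angle(u,\hat u)=o(1)$ with probability $1-o(1)$.*

*Proof.* Each agent writes the memory state after processing its slice. Conclude as above. ∎

## 4. Conclusion

The initialization condition of the Noisy Power Method reflects an obstacle faced by all protocols. Near the optimal signal level, poisoned data raise the communication cost of PCA from nearly linear to nearly quadratic in the dimension.

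Three questions remain open. Our exponent $c$ is small, and we do not know how the cost falls as $n\Delta^2$ grows further. We need $n\ge d^\delta$, whereas trying every subset of agents is cheap only for $n\lesssim\log d$. Finally, we expect the same result for sample covariance matrices, but have not proved it.

## References

- Acharya, J., Sun, Z., Zhang, H. Robust testing and estimation under manipulation attacks. arXiv:2104.10740, 2021.
- Aguié, P., Even, M., Massoulié, L. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682, 2026.
- Alistarh, D., Korhonen, J. H. Towards tight communication lower bounds for distributed optimisation. *NeurIPS*, 2021.
- Austin, T. The structure of low-complexity Gibbs measures on product spaces. *Ann. Probab.*, 2019.
- Bakry, D., Gentil, I., Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
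- Barvinok, A. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.
- Boutsidis, C., Woodruff, D. P., Zhong, P. Optimal principal component analysis in distributed and streaming models. *STOC*, 2016.
- Chakrabarti, A., Regev, O. An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM J. Comput.*, 2012.
- Charisopoulos, V., Damle, A. Communication-efficient distributed eigenspace estimation with arbitrary node failures. arXiv:2206.00127, 2022.
- Cheu, A., Smith, A., Ullman, J. Manipulation attacks in local differential privacy. *IEEE S&P*, 2021.
- Dagan, Y., Shamir, O. Detecting correlations with little memory and communication. *COLT*, 2018.
- Dudeja, R., Hsu, D. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann. Statist.*, 2024.
- Earle, C. J., Hamilton, R. S. A fixed point theorem for holomorphic mappings. *Proc. Sympos. Pure Math.* 16, 1970.
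- Eldan, R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 2020.
- Gaucher, R., Dieuleveut, A., Hendrikx, H. From inexact gradients to Byzantine robustness: acceleration and optimization under similarity. arXiv:2602.03329, 2026.
- Hardt, M., Price, E. The noisy power method: a meta algorithm with applications. *NeurIPS*, 2014.
- Janson, S. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- Massoulié, L. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.
- Opper, M., Winther, O. Expectation consistent approximate inference. *JMLR*, 2005.
- Razborov, A. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 1992.
- Saade, A., Krzakala, F., Zdeborová, L. Spectral clustering of graphs with the Bethe Hessian. *NeurIPS*, 2014.
- Singh, A. P., Vaswani, N. Byzantine-resilient federated PCA and low rank column-wise sensing. arXiv:2309.14512, 2023.
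- Steinhardt, J., Charikar, M., Valiant, G. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.
- Tropp, J. A. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- Voiculescu, D. Operations on certain non-commutative operator-valued random variables. *Astérisque* 232, 1995.
- Yin, D., Chen, Y., Ramchandran, K., Bartlett, P. Defending against saddle point attack in Byzantine-robust distributed learning. *ICML*, 2019.

## Appendix A. Useful Results

Throughout the appendices, $d$ is large. Constants may depend on $\alpha$, $\delta$ and fixed integers such as $k$. Matrix $O(\cdot)$ terms are in spectral norm. Let $\mathcal K$ be the set of symmetric traceless matrices of norm at most $3$, and let $\gamma_{\mathcal K}$ be $\gamma$ conditioned on $\mathcal K$. Put $a:=(1-1/d)/(4d)$.

**(F1) Gaussian matrices.** We have $\gamma(\mathcal K)\ge1-e^{-\Omega(d)}$. Under $\gamma$, every fixed moment of $\|W\|$ is bounded, and

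$$\mathbb E(x^\top Wx)^2=8a\|x\|^4,\qquad \mathbb E\,WHW=\tfrac{\operatorname{tr}H}{d}I+O(\|H\|/d).$$

**(F2) Entropy inequalities** (Bakry et al., 2014). For a probability measure $\mu=h^2\gamma_{\mathcal K}$ with $0\le h\in H^1(\mathcal K)$, set $\mathcal E(\mu):=\frac4d\int\|\nabla h\|_F^2\,d\gamma_{\mathcal K}$. Since $\mathcal K$ is convex, the logarithmic Sobolev inequality gives $\mathrm{KL}(\mu\|\gamma_{\mathcal K})\le\mathcal E(\mu)$.

Talagrand's inequality bounds the Wasserstein distance by $\mathcal W_2^2(\mu,\gamma)\le\frac4d\mathrm{KL}(\mu\|\gamma)$, for any $\mu$. If $\varphi(W)=\gamma(\mathcal B-W)$ for a set $\mathcal B$, then $\nabla\log\varphi$ is $d/2$ times the mean of $\gamma$ conditioned on $\mathcal B-W$. Hence $\|\nabla\log\varphi\|_F^2\le d\log(1/\varphi)$.

**(F3) Concentration** (Bakry et al., 2014). Call a law $\mu$ on $\mathcal K$ *regular* if $\operatorname{Var}_\mu f\le\frac4d\int\|\nabla f\|_F^2\,d\mu$ for all smooth $f$. Under $\mu$ or $\mu\otimes\mu$, a function that is $L$-Lipschitz for the Frobenius norm then satisfies $\|f-\mathbb Ef\|_p\le CpL/\sqrt d$ for all $p\ge1$.

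**(F4) Gaussian polynomials** (Janson, 1997). On polynomials of bounded degree in a Gaussian vector, all fixed $L^p$ norms are equivalent. Let $P$ be a homogeneous polynomial of degree $m$ in $\xi\sim\phi$, with coefficient tensor $\mathsf T$. Its projection ${:}P{:}$ on the $m$-th Wiener chaos has $L^2$ norm at most $\sqrt{m!}\,\|\mathsf T\|_F$. For complex symmetric $E,E'$ of norm at most $1/4$,

$$\psi_E(\xi):=\frac{e^{\xi^\top E(I+E)^{-1}\xi/2}}{\det(I+E)^{1/2}}=\sum_{m\ge0}\frac{{:}(\xi^\top E\xi)^m{:}}{2^mm!},\qquad\langle\psi_E,\psi_{E'}\rangle_{L^2(\phi)}=\det(I-EE'^*)^{-1/2}.$$

For real $E$ we have $\psi_E=\phi_{I+E}/\phi$. The complex case follows by analytic continuation.

**(F5) Cross moments.** If $\mathbb E|\langle x,X\rangle|^2\le\kappa\|x\|^2$ for all $x$, then $\|\mathbb E\,X\otimes Y\|_F^2\le\kappa\,\mathbb E\|Y\|^2$. This is Cauchy–Schwarz, applied to each coordinate of $Y$.

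**(F6) Matrix sums** (Tropp, 2015). Independent centered $d\times d$ matrices with $\|X_i\|\le x_i$ satisfy $\mathbb E\|\sum_i X_i\|^2\le C\log d\sum_i x_i^2$.

**(F7) Complex analysis.** A holomorphic map from a bounded domain of $\mathbb C^m$ into a compact subset of that domain has a unique fixed point, and its iterates converge to it (Earle & Hamilton, 1970). If $f=\sum_{k\ge1}f_kz^k$ is analytic with $\operatorname{Re}f\le M$ on $|z|<\rho$, then $|f_k|\le2M\rho^{-k}$ (Carathéodory).

## Appendix B. Proof of Theorem 2.1

Our estimates are uniform over protocols, so we may fix all the coins. Write $N_i=(W_i+W_i')/\sqrt2$ with independent $W_i,W_i'\sim\gamma$. Put

$$g:=\sqrt d\,u,\qquad\beta_i:=b_i/\sqrt n,\qquad v:=\sum_i\beta_i^2\le C,\qquad z_\star:=\Delta\sqrt{2n}.$$

Then $A_i=\Delta I+(W_i+z_\star\beta_iU+W_i')/\sqrt2$.

In the *reference experiment*, we run the protocol on $\Delta I+(W_i+W_i')/\sqrt2$, with $W_i\sim\gamma_{\mathcal K}$ and $W_i'\sim\gamma$. We draw $b$ independently. The symbols $\mathbb P$ and $\mathbb E$ refer to this experiment unless stated otherwise. A random quantity is *negligible* if, for some constant $c'>0$, its norm is at most $d^{-c'}$ with probability $1-o(1)$.

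### B.1 Splitting a Transcript into Regular Pieces

**Lemma B.1.** *Every $\mu$ with $\mathcal E(\mu)<\infty$ is a mixture $\int\nu\,\Pi(d\nu)$ of regular laws with $\int\mathrm{KL}(\nu\|\gamma_{\mathcal K})\,\Pi(d\nu)\le2\mathcal E(\mu)$.*

*Proof.* Let $J:=2\mathcal E-\mathrm{KL}(\cdot\|\gamma_{\mathcal K})$, with $J=\infty$ outside the domain of $\mathcal E$. By (F2), $J\ge\mathcal E\ge\mathrm{KL}$.

The functional $J$ is lower semicontinuous for weak convergence. Indeed, if $J(h_m^2\gamma_{\mathcal K})$ is bounded, a subsequence of $h_m$ converges weakly in $H^1$. By the Rellich theorem it also converges strongly in $L^p$ for some $p>2$. Along this subsequence the entropy converges and $\mathcal E$ is lower semicontinuous.

The mixing measures $\Pi$ with barycenter $\mu$ form a compact set. Some $\Pi$ therefore minimizes $\int J\,d\Pi$, and it satisfies $\int\mathrm{KL}\,d\Pi\le J(\mu)\le2\mathcal E(\mu)$.

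For a polynomial $f$ and small $t$, split a piece $\nu$ into $\frac{1\pm tf}2\nu$ and normalize the two parts. The weighted mean of $\mathcal E$ increases by $\frac{t^2}d\int\|\nabla f\|_F^2\,d\nu+o(t^2)$. That of $\mathrm{KL}$ increases by $\frac{t^2}2\operatorname{Var}_\nu f+o(t^2)$. If $\nu$ is not regular, some split with rational $t$ and rational coefficients strictly decreases the mean of $J$. There are countably many such splits. By minimality, $\Pi$-almost every piece is regular. ∎

The inputs that produce a transcript $\pi$ form a product set. Hence $\mathbb P(\pi\mid W)=\prod_i\varphi_{i,\pi}(W_i)$, with each $\varphi_{i,\pi}$ as in (F2). Given $\pi$, the $W_i$ are independent, with laws $\mu_{i,\pi}\propto\varphi_{i,\pi}\gamma_{\mathcal K}$. By (F2),

$$\mathbb E\sum_i\mathcal E(\mu_{i,\pi})\le\mathbb E\sum_i\log\frac1{\varphi_{i,\pi}(W_i)}=H(\pi\mid W)\le nd^{2-\delta}.$$

Decompose each $\mu_{i,\pi}$ by Lemma B.1. Generate the experiment by drawing $\pi$, then independent pieces $\mu_i$, then independent $W_i\sim\mu_i$. Let $\omega:=(\pi,\mu_1,\dots,\mu_n)$, and let $\mathbb E_\omega$ denote expectation under $\bigotimes_i\mu_i$. Define

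$$\bar W_i:=\mathbb E_\omega W_i,\qquad\tilde W_i:=W_i-\bar W_i,\qquad\mathcal S_i(H):=\mathbb E_\omega\tilde W_iH\tilde W_i,\qquad\eta_i:=\frac{\mathcal W_2(\mu_i,\gamma)}{\sqrt d}\le C.$$

Set $\bar\eta^2:=\frac1n\sum_i\eta_i^2$. Talagrand's inequality gives

$$\mathbb E\bar\eta^2\le Cd^{-\delta}.\tag{3}$$

The Gaussian shift formula shows that the likelihood ratio at signal level $z$, averaged over the pieces, is

$$F_z(g):=e^{-avz^2\|g\|^4}\prod_i\mathbb E_\omega e^{z\beta_i\,g^\top W_ig/2}.$$

Therefore every set $\mathcal B$ of pairs $(\pi,g)$ satisfies

$$\mathbb P_{\rm true}\big((\pi,g)\in\mathcal B\big)\ \ge\ \gamma(\mathcal K)^n\ \mathbb E\int\mathbf 1_{\mathcal B}(\pi,g)\,F_{z_\star}(g)\,\phi(g)\,dg.\tag{4}$$

**Lemma B.2.** *For every $i$ and every complex matrix $H$,*

$$\|\bar W_i\|_{\rm av}\le\eta_i,\qquad\|\mathcal S_i(H)\|\le C\|H\|_{\rm av},$$

$$\big\|\mathcal S_i(H)-\tfrac{\operatorname{tr}H}dI\big\|_{\rm av}\le C\big(\eta_i+\tfrac1d\big)\|H\|,\qquad\big\|\mathbb E_\omega\tilde W_i^{\otimes2}-\mathbb E_\gamma W^{\otimes2}\big\|_F\le C\eta_i .$$

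*Proof.* Couple $W_i$ optimally with $W^0\sim\gamma$. This gives the first bound. It also shows that $X:=\tilde W_i-W^0$ satisfies $\mathbb E\|X\|_{\rm av}^2\le\eta_i^2$.

For the second bound, let $x,y$ be unit vectors. The number $x^\top\mathcal S_i(H)y$ is the pairing of $H$ with $\mathbb E_\omega\tilde W_ix\otimes\tilde W_iy$. By regularity and (F5), this tensor has Frobenius norm at most $C/\sqrt d$.

The third bound follows from $\tilde W_iH\tilde W_i-W^0HW^0=\tilde W_iHX+XHW^0$ and (F1). For the fourth, apply (F5) to $\tilde W_i\otimes X$ and $X\otimes W^0$. ∎

### B.2 The Likelihood of One Agent

In this subsection we drop the index $i$, and $\mathbb E$ is expectation under one regular law $\mu$.

**Lemma B.3.** *Let $E=E(W)$ be a centered complex symmetric matrix. Suppose that $\|E\|\le\epsilon\le1/\log d$ and that $E$ is $\epsilon$-Lipschitz for the Frobenius norms. Let $E'$ be an independent copy. Then*

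$$\big\|\det(I-EE'^*)^{-1/2}-1\big\|_2\le C\epsilon^2,\qquad\big\|\mathbb E\psi_E-1-\tfrac18\mathbb E\,{:}(\xi^\top E\xi)^2{:}\big\|_{L^2(\phi)}\le C\epsilon^3\log^3d .$$

*Proof.* The logarithm of $\det(I-EE'^*)^{-1/2}$ is $f=\sum_{m\ge1}\operatorname{tr}(EE'^*)^m/(2m)$. It is $C\epsilon^2\sqrt d$-Lipschitz in $(W,W')$, so $\|f-\mathbb Ef\|_p\le Cp\epsilon^2$ by (F3).

The number $\mathbb E\operatorname{tr}(EE'^*)^m$ is the inner product of the tensor $\mathbb EE^{\otimes m}$ with a copy of itself whose indices are permuted. Thus

$$|\mathbb E\operatorname{tr}(EE'^*)^m|\le\|\mathbb EE^{\otimes m}\|_F^2=\mathbb E\,(\operatorname{tr}EE'^*)^m\le(Cm\epsilon^2)^m,$$

where the last step is (F3) again. Use this bound for $2\le m\le\log d$, and the trivial bound $d\epsilon^{2m}$ for larger $m$. The term $m=1$ has mean zero. We obtain $|\mathbb Ef|\le C\epsilon^2$. Expanding $e^f$ now proves the first claim.

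Write $\mathbb E\psi_E=\sum_mh_m$, following the expansion in (F4), and note that $h_1=0$. Apply the first claim to $tE$, with $t=1/(\epsilon\log d)\ge1$. It gives $\sum_mt^{2m}\|h_m\|_2^2\le2$. Hence $\|\sum_{m\ge3}h_m\|_2\le2t^{-3}$. ∎

Let $S$ be complex symmetric with $\|S\|<1/100$. The map

$$R\mapsto\bar W+\sum_{m\ge1}\mathbb E\,(W-R)\big(S(W-R)\big)^m$$

is a contraction of the set of complex symmetric matrices with $\|R\|\le4$. Its fixed point $R(S)$ is analytic in $S$, is real for real $S$, and satisfies

$$\mathbb E\big(I-S(W-R(S))\big)^{-1}=I,\qquad R(S)=\bar W+\mathcal S(S)+O(\|S\|^2).\tag{5}$$

Put $\ell(S,W):=-\frac12\operatorname{tr}\log\big(I-S(W-R(S))\big)$ and $\bar\ell(S):=\mathbb E\,\ell(S,W)$. Let $q(\xi):=a\,{:}\|\xi\|^4{:}$. By (F4), $\|q\|_2\le C$.

**Lemma B.4.** *Let $T$ be invertible and complex symmetric, and let $\Sigma=T^2$. Assume that $\|T\|^2\le G$ with $G\ge1$, and that $\|T-I\|_{\rm av}$ and $\|\Sigma-I\|_{\rm av}$ are at most $\sigma\le1$. For $\zeta\in\mathbb C$ with $|\zeta|G^2\le\log^{-2}d$, define*

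$$\Gamma(\xi):=e^{-\bar\ell(\zeta\Sigma)}\,\mathbb E\,e^{\xi^\top V\xi/2},\qquad V:=\zeta\,T\big(W-R(\zeta\Sigma)\big)T.$$

*Then $\|\Gamma-1-\zeta^2q\|_{L^2(\phi)}\le CG^4|\zeta|^2\,\tau\log^3d$, where $\tau:=\eta+\sigma+|\zeta|$.*

*Proof.* The matrix $V$ is conjugate to $\zeta\Sigma(W-R)$ by the fixed matrix $T$. By (5), $E:=(I-V)^{-1}-I$ is centered. It satisfies Lemma B.3 with $\epsilon=C|\zeta|G$. By (F4), $\Gamma=\mathbb E[w\psi_E]$, where $w:=e^{\ell-\bar\ell}$.

*The weight.* The derivative of $\ell$ in a direction $X$ is $\frac12\operatorname{tr}[(\zeta\Sigma+O(\epsilon^2))X]$. Since $X$ is traceless, we may replace $\Sigma$ by $\Sigma-I$. So $\ell$ is $C\sqrt d\,|\zeta|G^2\tau$-Lipschitz, and (F3) gives

$$\operatorname{Var}w+|\mathbb Ew-1|\le C|\zeta|^2G^4\tau^2 .$$

Let $\tilde w=w-\mathbb Ew$. By Cauchy–Schwarz and Lemma B.3,

$$\|\mathbb E\,\tilde w\psi_E\|_{L^2(\phi)}^2=\mathbb E\Big[\tilde w\,\overline{\tilde w'}\,\big(\det(I-EE'^*)^{-1/2}-1\big)\Big]\le C\epsilon^2\operatorname{Var}w .$$

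Hence $\|\Gamma-\mathbb E\psi_E\|_{L^2(\phi)}\le CG^4|\zeta|^2\tau$.

*The quartic term.* We have $E=\zeta T\tilde WT+O(\epsilon^2)$. Under the coupling of Lemma B.2, it follows that $\mathbb E\|E-\zeta W^0\|_{\rm av}^2\le(C|\zeta|G^2\tau)^2$. Applying (F5) as in that lemma gives

$$\|\mathbb EE^{\otimes2}-\zeta^2\mathbb E_\gamma W^{\otimes2}\|_F\le CG^3|\zeta|^2\tau .$$

By (F1), $\frac18\mathbb E_\gamma{:}(\xi^\top W\xi)^2{:}=q$. The result follows from (F4) and the second claim of Lemma B.3. ∎

### B.3 A Momentum Iteration That Dies Out

This is the only part of the proof that uses $\mathbb Eb_i=0$. Define $Y_0:=I$ and

$$Y_k:=\sum_{i_1,\dots,i_k\ \text{distinct}}\beta_{i_1}\cdots\beta_{i_k}\,\bar W_{i_1}\cdots\bar W_{i_k},\qquad D:=\sum_i\beta_i^2\bar W_i^2 .$$

Let $\chi:[n]\to[k]$ be an independent uniform coloring. Put $Z_j:=k\sum_{\chi(i)=j}\beta_iW_i$ and $\bar Z_j:=\mathbb E_\omega Z_j$. Then

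$$Y_k=\mathbb E_\chi\,\bar Z_1\cdots\bar Z_k .\tag{6}$$

Under $\gamma^{\otimes n}$, each $Z_j$ is a bounded multiple of a sample from $\gamma$. By (F1) and Jensen's inequality, all fixed moments of $\|Z_j\|$, $\|\bar Z_j\|$ and $\|Y_k\|$ are bounded. Averaging over $b$ first and using (3), we also get

$$\mathbb E\|\bar Z_j\|_{\rm av}^2\le Cd^{-\delta}.\tag{7}$$

**Lemma B.5.** *For every fixed $k\ge20/\delta$, the matrix $Y_k$ is negligible.*

*Proof.* Let $\Phi(X):=\frac1n\sum_i\bar W_iX\bar W_i$. For $X\succeq0$ we have $\mathbb E_b\bar Z_jX\bar Z_j\preceq C\Phi(X)$. Different colors involve independent $b_i$. So (6) gives $\mathbb E_b\|Y_k\|_F^2\le C\operatorname{tr}\Phi^k(I)$. We show that $\Phi$ is a strong contraction.

Let $P,P'$ be orthogonal projectors of ranks $r\le r'$. Under $\gamma^{\otimes n}$, the function $(\sum_i\|PW_iP'\|_F^2)^{1/2}$ is 1-Lipschitz, with second moment at most $2nrr'/d$. Such pairs of projectors have a $d^{-2}$-net of size $e^{Cdr'\log d}$. Gaussian concentration and a union bound yield a variable $\Xi(W)$ with $\mathbb E\,\Xi\le C$ such that, for all ranks and all pairs,

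$$\frac1n\sum_i\|PW_iP'\|_F^2\le\Xi\,r'\Big(\frac rd+\frac{\log d}n\Big).$$

Set $t:=\operatorname{tr}(P\Phi(P'))=\frac1n\sum_i\|P\bar W_iP'\|_F^2$. By Jensen's inequality, $t$ obeys the same bound with $\mathbb E_\omega\Xi$ in place of $\Xi$. Also $t\le d\bar\eta^2$ and $t\le9r$. Multiplying these bounds gives

$$t^2\le\kappa^2rr',\qquad\kappa^2:=\mathbb E_\omega\Xi\cdot\Big(\bar\eta^2+\frac{9\log d}n\Big).$$

Let $X\succeq0$ have eigenvalues $x_1\ge\dots\ge x_d$, and set $x_{d+1}=0$. Then $X=\sum_r(x_r-x_{r+1})P_r$ for projectors $P_r$ of rank $r$. Summation by parts and Cauchy–Schwarz give $\sum_r(x_r-x_{r+1})\sqrt r\le\|X\|_F\sqrt{1+\log d}$. Hence, for $X,X'\succeq0$,

$$\operatorname{tr}(X'\Phi(X))\le\kappa(1+\log d)\|X\|_F\|X'\|_F .$$

With probability $1-o(1)$ we have $\kappa(1+\log d)\le d^{-\delta/4}$. Taking $X'=\Phi(X)$ then gives $\|\Phi(X)\|_F\le d^{-\delta/4}\|X\|_F$. So $\operatorname{tr}\Phi^k(I)\le d^{1-k\delta/4}\le d^{-4}$, and Markov's inequality finishes the proof. ∎

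**Lemma B.6.** *For every fixed $k\ge1$, the matrices $Y_{k+1}-Y_1Y_k+DY_{k-1}$ and $\sum_i\beta_i^2\mathcal S_i(I)-vI+D$ are negligible.*

*Proof.* For a fixed matrix $H$ and a fixed set $\mathcal I$ of agents, (F1) and (F6) give

$$\mathbb E\Big\|\sum_{i\in\mathcal I}\beta_i^2\Big(W_iHW_i-\frac{\operatorname{tr}H}dI\Big)\Big\|^2\le\frac{C\log d}n\|H\|^2 .\tag{8}$$

The second matrix in the statement equals $\mathbb E_\omega\sum_i\beta_i^2(W_i^2-I)$. It is negligible by (8).

For the first, write $Y_1Y_k=Y_{k+1}+\sum_{j=1}^kQ_j$, where $Q_j$ collects the terms whose first index equals $i_j$. As in (6),

$$Q_j=\mathbb E_\chi\Big[k\sum_{\chi(i)=j}\beta_i^2\,\bar W_i\,\bar Z_1\cdots\bar Z_{j-1}\,\bar W_i\ \bar Z_{j+1}\cdots\bar Z_k\Big].$$

We have $Q_1=\sum_i\beta_i^2\bar W_i^2Y_{k-1}^{(i)}$, where $Y_{k-1}^{(i)}$ omits agent $i$. Omitting an agent changes one factor of (6) by $O(n^{-1/2})$. Thus $\mathbb E\|Q_1-DY_{k-1}\|\le Cn^{-1/2}$.

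For $j\ge2$, let $H:=Z_1\cdots Z_{j-1}$ and $\bar H:=\bar Z_1\cdots\bar Z_{j-1}$. If $\chi(i)=j$, conditional independence gives

$$\bar W_i\bar H\bar W_i=\mathbb E_\omega[W_iHW_i]-\mathcal S_i(\bar H).$$

Before conditioning on $\omega$, the matrix $H$ is independent of the agents of color $j$, so (8) applies. Conditioning on $Z_2,\dots,Z_{j-1}$ shows that $\mathbb E(\operatorname{tr}H)^2\le C$. Lemma B.2 gives $\|\mathcal S_i(\bar H)\|\le C\|\bar Z_1\|_{\rm av}\|\bar Z_2\|\cdots\|\bar Z_{j-1}\|$. By Hölder's inequality and (7),

$$\mathbb E\|Q_j\|\le C\big(\sqrt{\log d/n}+d^{-\delta/2}\big).\qquad∎$$

**The good event.** Let $K:=\lceil20/\delta\rceil+1$. There is a constant $c_1\in(0,\delta/2]$ such that, with $\varepsilon:=d^{-c_1}$, the following hold with probability $1-o(1)$:

- $\bar\eta$, $\|Y_1\|_{\rm av}$, $\|Y_{K-1}\|$ and $\|Y_K\|$ are at most $\varepsilon$;
- the matrices of Lemma B.6 have norm at most $\varepsilon$, for all $k<K$;
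- $\|Y_k\|\le\log d$ for all $k<K$.

Call this event $\mathcal G$. Note that $n^{-1/2}\le\varepsilon$. Set

$$G:=\varepsilon^{-1/100},\qquad\rho:=G^{1/K},\qquad\Lambda(z):=I-zY_1+z^2D .$$

On $\mathcal G$, expanding the product gives $\Lambda(z)\sum_{k<K}z^kY_k=I+O(\varepsilon\rho^{K+1})$ for $|z|\le\rho$. Also $\|D\|_{\rm av}\le3\sum_i\beta_i^2\eta_i\le C\varepsilon$. Therefore

$$\|\Lambda(z)^{-1}\|\le2K\rho^{K-1}\log d\le G/4,\qquad\|\Lambda(z)-I\|_{\rm av}\le C\rho^2\varepsilon\qquad(|z|\le\rho).\tag{9}$$

### B.4 The Posterior Is Nearly Gaussian

**Lemma B.7.** *On $\mathcal G$ there is an analytic family of complex symmetric matrices $\Sigma(z)$, $|z|<\rho$, with $\|\Sigma\|\le G$, $\|\Sigma-I\|_{\rm av}\le\sqrt\varepsilon$ and*

$$\Sigma^{-1}=I-\sum_iz\beta_i\,R_i(z\beta_i\Sigma)+4avz^2\big((\operatorname{tr}\Sigma)I+2\Sigma\big).\tag{10}$$

*For real $z$, the matrix $\Sigma(z)$ is real and positive definite. For $|z|\le\rho_0:=1/(10\log d)$, we have $\|\Sigma(z)-I\|\le1/2$.*

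*Proof.* Let $\Omega$ be the set of complex symmetric $\Sigma$ with $\|\Sigma\|<G$ and $\|\Sigma-I\|_{\rm av}<\sqrt\varepsilon$. For $\Sigma\in\Omega$, write the right side of (10) as $\Lambda(z)+\mathcal N$. By (5) and the definition of $\mathcal G$,

$$\mathcal N=-z^2\sum_i\beta_i^2\Big(\mathcal S_i(\Sigma-I)-\frac{\operatorname{tr}(\Sigma-I)}dI\Big)+O(G^5\varepsilon).$$

Lemma B.2 gives $\|\mathcal N\|\le CG^2\sqrt\varepsilon$ and $\|\mathcal N\|_{\rm av}\le CG^5\varepsilon$. By (9), the matrix $\Psi(\Sigma):=(\Lambda(z)+\mathcal N)^{-1}$ exists, and

$$\|\Psi\|\le G/2,\qquad\|\Psi-I\|_{\rm av}\le CG^6\varepsilon\le\sqrt\varepsilon/2.$$

By (F7), the iterates of $\Psi$ started at $I$ converge to a fixed point $\Sigma(z)$. These iterates are uniformly bounded and analytic in $z$, so their limit is analytic.

For real $z$ the iterates are real. Since $\Sigma(z)$ is invertible, continuous in $z$, and equal to $I$ at $0$, it is positive definite. The last claim follows from $\|\Lambda(z)+\mathcal N-I\|\le1/10+o(1)$. ∎

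Now let $z$ be real with $|z|<\rho$, or complex with $|z|\le\rho_0$. In both cases the principal square root $T:=\Sigma(z)^{1/2}$ satisfies $\|T\|^2\le G$ and $\|T-I\|_{\rm av}\le\sqrt\varepsilon$. Let $\Gamma_i(z,\xi)$ be the function of Lemma B.4 for agent $i$, with $\zeta=z\beta_i$. Define

$$\Gamma_0:=\exp\big(-avz^2\,{:}(\xi^\top\Sigma\xi)^2{:}\big),\qquad\Gamma_{\rm all}:=\prod_{i=0}^n\Gamma_i .$$

For real $z$ and $g=T\xi$, Wick's formula reads

$$\|g\|^4={:}(\xi^\top\Sigma\xi)^2{:}+2g^\top\big((\operatorname{tr}\Sigma)I+2\Sigma\big)g-(\operatorname{tr}\Sigma)^2-2\operatorname{tr}\Sigma^2 .$$

The factor of agent $i$ in $F_z$ equals $\Gamma_i\exp(z\beta_i\,g^\top R_ig/2+\bar\ell_i)$. By (10), the quadratic terms in the exponent of $F_z\phi$ add up to $-g^\top\Sigma^{-1}g/2$. We obtain the exact identity

$$F_z(g)\,\phi(g)=e^{\mathcal F(z)}\,\Gamma_{\rm all}(z,\xi)\,\phi_{\Sigma(z)}(g),\tag{11}$$

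where

$$\mathcal F(z):=\tfrac12\log\det\Sigma+\sum_i\bar\ell_i(z\beta_i\Sigma)+avz^2\big((\operatorname{tr}\Sigma)^2+2\operatorname{tr}\Sigma^2\big).$$

The function $\mathcal F$ is analytic on the whole disc $|z|<\rho$. It satisfies $\mathcal F(0)=0$ and $\operatorname{Re}\mathcal F\le d^3$ there.

Write $\Gamma_i=1+z^2\beta_i^2q+r_i$ for $i\ge1$, and $\Gamma_0=\exp(-vz^2q+r_0)$. Lemma B.4 bounds $r_1,\dots,r_n$. By (F4),

$$\|r_0\|_2\le C\rho^2\,\|\Sigma^{\otimes2}-I^{\otimes2}\|_F/d\le CG^3\sqrt\varepsilon.$$

Since $\sum_i\beta_i^2\eta_i\le C\varepsilon$, we get

$$\sum_{i=0}^n\sup_z\|r_i\|_{L^2(\phi)}\le CG^6\sqrt\varepsilon\log^3d\le\varepsilon^{1/3},\tag{12}$$

where the supremum runs over both ranges of $z$.

In $\sum_i\log\Gamma_i$, the terms linear in $q$ cancel. Also $\sum_i|z\beta_i|^4\le CG^4\varepsilon^2$. Hence, uniformly on $\mathcal G$ and over real $z$ with $|z|<\rho$,

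$$\Gamma_{\rm all}(z,\xi)\to1\quad\text{in probability, for }\xi\sim\phi.\tag{13}$$

### B.5 The Normalizing Constant

Let $L(z):=\int F_z\phi$ for real $z$, and let $L_k$ be its Taylor coefficients at $0$. For fixed $d$ and real $z$ near $0$, every $z$-derivative of $F_z(x)$ or $\Gamma_{\rm all}(z,x)$ is bounded by a polynomial times $e^{\|x\|^2/4}$. We may therefore differentiate their Gaussian integrals under the integral sign.

**Lemma B.8.** *For every fixed $k\ge1$, the coefficient $L_k$ is negligible.*

*Proof.* Fix $b$. For independent $g,g'\sim\phi$, put

$$t:=\tfrac14\mathbb E_\gamma(g^\top Wg)(g'^\top Wg'),\qquad t_i:=\tfrac14\mathbb E_\omega(g^\top\tilde W_ig)(g'^\top\tilde W_ig').$$

The matrices are traceless, so both polynomials lie in the fourth chaos of $(g,g')$. By (F4) and Lemma B.2, $\|t\|_p\le C$ and $\|t_i-t\|_p\le C\eta_i$ for each fixed $p$.

We have $L_k=\mathbb E_\omega H_k(W)$, where $H_k$ is the coefficient of $z^k$ in $\mathbb E_g\exp(\frac z2\sum_i\beta_ig^\top W_ig-avz^2\|g\|^4)$. Under $\gamma^{\otimes n}$, the orthogonal projection of $H_k$ on the polynomials of degree at most one in each $W_i$ is

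$$M_k(W):=\sum_{|\mathcal I|=k}\mathbb E_g\prod_{i\in\mathcal I}\tfrac12\beta_i\,g^\top W_ig .$$

Let $e_k:=\sum_{|\mathcal I|=k}\prod_{i\in\mathcal I}\beta_i^2$. Hermite orthogonality gives $\mathbb E_\gamma H_k^2=\frac{v^k}{k!}\mathbb Et^k$ and $\mathbb E_\gamma M_k^2=e_k\mathbb Et^k$. Since $v^k/k!-e_k\le C/n$, it follows that $\mathbb E(H_k-M_k)^2\le C/n$.

Expand $M_k(\bar W+\tilde W)$ according to the set of agents that contribute a factor $\tilde W_i$. Different sets give orthogonal terms under $\mathbb E_\omega$. Keeping the empty set and the sets of size $k$,

$$\mathbb E_\omega M_k^2\ \ge\ (\mathbb E_\omega M_k)^2+\sum_{|\mathcal I|=k}\mathbb E_{g,g'}\prod_{i\in\mathcal I}\beta_i^2t_i\ \ge\ (\mathbb E_\omega M_k)^2+e_k\mathbb Et^k-C\bar\eta .$$

Average over $\omega$, and use $\mathbb EM_k^2\le\gamma(\mathcal K)^{-n}e_k\mathbb Et^k$. By (3), $\mathbb E(\mathbb E_\omega M_k)^2\le Cd^{-\delta/2}$. ∎

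**Lemma B.9.** *If $c$ is small enough, then $z_\star\le\sqrt\rho$, and $\mathcal F(z_\star)=o(1)$ with probability $1-o(1)$.*

*Proof.* Integrating (11) gives $L(z)=e^{\mathcal F(z)}\,\mathbb E_\xi\Gamma_{\rm all}(z,\xi)$. We compare Taylor coefficients at $0$, up to a fixed order.

The coefficient of $z^j$ in $r_i$ is a polynomial in $\xi$ of degree at most $\max(2j,4)$. Apply Cauchy's formula on $|z|=\rho_0$, and then (F4). Each fixed $L^p$ norm of this coefficient is at most $C\rho_0^{-j}\sup_z\|r_i\|_2$.

As formal power series,

$$\log\Gamma_{\rm all}=\sum_{i=0}^nr_i-\sum_{i=1}^n\sum_{m\ge2}\frac{(1-\Gamma_i)^m}m .$$

By (12) and $\sum_i\beta_i^4\le C\varepsilon^2$, each fixed coefficient of this series has $L^p$ norm at most $\varepsilon^{1/4}$. The nonconstant coefficients of $\mathbb E_\xi\Gamma_{\rm all}$ are therefore negligible. Together with Lemma B.8, this shows that each fixed coefficient $\mathcal F_k$ of $\mathcal F$ is negligible.

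Since $\rho$ is a positive power of $d$, we can choose a constant $k_0$ with $\rho^{k_0/2}\ge d^4$. Choose $c_2>0$ such that $|\mathcal F_k|\le d^{-c_2}$ for all $k\le k_0$, with probability $1-o(1)$. Recall that $z_\star\le\sqrt2\,d^{c/2}$. Choose $c$ so small that $z_\star\le\sqrt\rho$ and $d^{ck_0/2-c_2}\to0$. By (F7),

$$|\mathcal F(z_\star)|\le d^{-c_2}\sum_{k\le k_0}z_\star^k+2d^3\sum_{k>k_0}\rho^{-k/2}=o(1).\qquad∎$$

### B.6 End of the Proof

Fix $(\omega,b)$ in $\mathcal G$ such that the conclusion of Lemma B.9 holds. The output $\hat u$ is determined by $\pi$, and we normalize it to unit length. Draw $g=T\xi$ from $\phi_{\Sigma(z_\star)}$.

Since $\|\Sigma\|\le G$, we have $\langle g,\hat u\rangle^2\le G\log d$ with probability $1-o(1)$. Since $\mathbb E\|g-\xi\|^2\le\varepsilon d$, we also have $\|g\|^2\ge d/2$ with probability $1-o(1)$. As $G\le d^{1/200}$, these two bounds give $\cos^2\angle(g,\hat u)\le d^{-0.99}$. By (11), (13) and Lemma B.9,

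$$\int\mathbf 1\{\cos^2\angle(g,\hat u)\le d^{-0.99}\}\,F_{z_\star}(g)\,\phi(g)\,dg\ge1-o(1).$$

Inequality (4) now proves the first assertion of the theorem.

It also gives $\mathbb P_{\rm true}(\pi\in\mathcal T)\ge\mathbb P(\pi\in\mathcal T)-o(1)$ for every set $\mathcal T$ of transcripts. The reference experiment is within $ne^{-\Omega(d)}$ in total variation of the experiment with $U=0$. This proves the second assertion. ∎

## Appendix C. Proof of Proposition 2.2

With probability $1-o(1)$, we have $\|u\|^2=1+o(1)$, $\max_i\|N_i\|\le3$, $\|\frac1n\sum_iN_i\|\le3/\sqrt n$, and

$$\sup_{\|x\|=\|y\|=1}\ \sum_i(y^\top N_ix)^2\le C_0 .\tag{14}$$

To obtain (14), note that $\sum_iw_i\,y^\top N_ix$ is Gaussian with variance at most $2/d$ for unit vectors $w,x,y$. Take a union bound over three nets of constant mesh, and use $n\le d$. In all the protocols, transmitted numbers are rounded to multiples of $d^{-4}$, and take $O(\log d)$ bits each.

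**Case 1.** The average of the $A_i$ is positive semidefinite and has a constant relative eigengap. By the Davis–Kahan theorem, its leading eigenvector makes an angle $O(1/(\Delta\sqrt n))$ with $u$. A random start has overlap at least $1/d$ with this eigenvector, with probability $1-o(1)$. The rounding errors satisfy (1), so $O(\log d)$ iterations suffice.

**Case 2.** We use a standard robust average (Steinhardt et al., 2018). Given the claimed products $y_i$ for a unit query $x$, choose a vector $\hat y$ and a set $\mathcal I$ of at least $(1-\alpha)n$ agents such that

$$\sup_{\|y\|=1}\ \sum_{i\in\mathcal I}\langle y,\,y_i-\hat y\rangle^2\le2C_0 .$$

By (14), the honest set together with $Ax$ is one admissible choice. Any admissible set contains at least $(1-2\alpha)n$ honest agents. Therefore

$$\|\hat y-Ax\|^2\le\frac{8C_0}{(1-2\alpha)n}.$$

For a warm start, condition (1) then holds with target accuracy $O(1/(\Delta\sqrt n))$. Again $O(\log d)$ iterations suffice.

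**Case 3.** The agents send their matrices. Apply the same rule with the test functionals $M\mapsto y^\top Mx$, for unit vectors $x,y$. This yields a symmetric $\hat A$ with $\|\hat A-A\|=O(1/\sqrt n)$. The Davis–Kahan theorem gives the stated accuracy. ∎
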